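# Optimizing Causal Orderings by Insertion Sort

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that a causal ordering can be optimized without ever giving up a represented independency. The resulting DAG is a minimal I-map, no I-map represents a strictly larger set of independencies, and it is a perfect map whenever one exists. The proof rests on one observation: insertion sort towards a better DAG only reverses covered arcs. Meek's conjecture, on which earlier proofs of optimality depend, is obtained as a corollary.

## 1 Introduction

The structure of a Bayesian belief network can be built from a probability distribution and an ordering of its variables. A poor ordering gives a directed acyclic graph (DAG) with many superfluous arcs. Bouckaert [1] proposed to improve the ordering by operations that preserve all represented independencies, until no further arc can be removed. His main result, which is not stated as a numbered theorem, is that such a monotone search ends in a minimal I-map. He further asserts that the search converges to a perfect map if there is one, and conjectures that no I-map with fewer arcs represents all independencies of his algorithm's output. We prove all three properties for a search with this stopping rule, under the assumptions of [1].

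The first property comes from a theorem of Verma and Pearl [13] and has a short known proof [7], which we include. The difficulty lies in the other two. For searches of this kind they were proved by Solus, Wang and Uhler [12] and by Lam, Andrews and Ramsey [6]. Both papers rely on Meek's conjecture [9], proved by Chickering [3]. Peña [11] gave another proof of that conjecture by correcting a sorting method of Matzkevich and Abramson [8]. These two papers are the closest to ours, and the use of sorting by adjacent interchanges is already found there.

The arguments in [3, 8, 11] start at the sparse DAG and add arcs. They need a case analysis of active paths to show that the added arcs destroy no independency of the dense DAG. We start at the dense DAG and sort by the ancestor relation of the sparse one. The two parent sets involved in a step can then be read from a single undirected graph, and the case analysis disappears. This is Lemma 4.3, the new ingredient. The only external result in the proof of the main theorem is the usual description of separation by moral graphs.

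Section 2 fixes the terminology and section 3 treats the swap operator. Section 4 proves that an ordering which swaps cannot improve cannot be improved at all. Section 5 shows how to find improving swaps by looking at cliques, and is needed only to bound the cost of the search. The algorithm and the main theorem are in section 6.

## 2 Preliminaries

Let $U$ be a set of $n$ variables. We write $XY$ for $X\cup Y$ and $v$ for $\{v\}$. The model $M$ is a set of statements $I(X,Z,Y)$ about pairwise disjoint subsets of $U$, read as "$X$ is independent of $Y$ given $Z$". It contains every $I(X,Z,\emptyset)$ and obeys

- *symmetry:* $I(X,Z,Y)\Rightarrow I(Y,Z,X)$;
- *decomposition:* $I(X,Z,WY)\Rightarrow I(X,Z,Y)$;
- *weak union:* $I(X,Z,WY)\Rightarrow I(X,ZW,Y)$;
- *contraction:* $I(X,Z,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,WY)$;
- *intersection:* $I(X,ZW,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,WY)$.

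The independencies of a strictly positive distribution form such a model.

All DAGs have node set $U$, and $G\subseteq H$ means that every arc of $G$ is in $H$. The *family* of a node consists of the node and its parents. A set is *ancestral* if it contains the parents of its members, and $An(X)$ is the smallest ancestral set containing $X$. The *moral graph* of an ancestral set $A$ is the undirected graph on $A$ that joins two nodes when both lie in the family of some node of $A$.

We write $\langle X,Z,Y\rangle$ if every path from $X$ to $Y$ in the moral graph of $An(XZY)$ meets $Z$. This is equivalent to d-separation of $X$ and $Y$ by $Z$ [7]. Let $M_G$ be the set of statements $I(X,Z,Y)$ for which $\langle X,Z,Y\rangle$ holds in $G$. The DAG $G$ is an *I-map* if $M_G\subseteq M$, a *minimal I-map* if moreover no proper subgraph is an I-map, and a *perfect map* if $M_G=M$.

Given an ordering $\theta$ of $U$, let $U_v$ be the set of nodes before $v$. The ordering is *consistent* with $G$ if all arcs of $G$ point forward. A *split* is a partition $(X,Z,Y)$ of an ancestral set $A$, with empty parts allowed, such that no family of a node of $A$ meets both $X$ and $Y$. Three facts follow from the definitions.

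- **(S1)** If $G\subseteq H$ then $M_H\subseteq M_G$. Indeed, deleting arcs can only shrink the moral graphs.
- **(S2)** If $\theta$ is consistent with $G$ and $S$ is the parent set of $v$, then $\langle v,S,U_v\setminus S\rangle$. Indeed, $U_vv$ is ancestral, and in its moral graph the neighbors of $v$ are its parents.
- **(S3)** $\langle X,Z,Y\rangle$ holds if and only if there is a split $(X^*,Z,Y^*)$ with $X\subseteq X^*$ and $Y\subseteq Y^*$.

For (S3), given the separation, let $X^*$ be the set of nodes reachable from $X$ without meeting $Z$ in the moral graph of $An(XZY)$, and put $Y^*=An(XZY)\setminus X^*Z$. Conversely, given the split, this moral graph lies within $X^*ZY^*$ and has no edge between $X^*$ and $Y^*$.

The next two lemmas are classical [10, 13]. The induction in the second follows [7].

**Lemma 2.1** *For every ordering and every node $v$ there is a set $B_v\subseteq U_v$ such that, for all $S\subseteq U_v$,*
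$$I(v,S,U_v\setminus S)\iff B_v\subseteq S.$$

Proof: The left side holds for $S=U_v$, and it passes to supersets by weak union. So it suffices to show that if it holds for $S$ and $T$, then it holds for $Z=S\cap T$. Put $Y=S\setminus T$ and $W=U_v\setminus S$. The statement for $S$ is $I(v,ZY,W)$, and the one for $ZW\supseteq T$ is $I(v,ZW,Y)$. Intersection gives $I(v,Z,WY)$. □

The set $B_v$ is the *boundary* of $v$. Let $D_\theta$ be the DAG in which each $v$ has parent set $B_v$, and write $M_\theta$ for $M_{D_\theta}$.

**Lemma 2.2** *Let $\theta$ be consistent with $G$. Then $G$ is an I-map if and only if $D_\theta\subseteq G$. In particular, $D_\theta$ is a minimal I-map.*

Proof: Necessity follows from (S2) and Lemma 2.1. For sufficiency, by (S1), (S3) and decomposition it is enough to prove $I(X,Z,Y)$ for every split $(X,Z,Y)$ in $D_\theta$. We use induction on $|XZY|$, the empty case being trivial.

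Let $v$ be the last node of $XZY$. By symmetry, assume that its family misses $Y$. Put $X'=X\setminus v$ and $Z'=Z\setminus v$. Then $(X',Z',Y)$ is a split, so $I(X',Z',Y)$. Since $B_v\subseteq X'Z'$, Lemma 2.1 and decomposition give $I(v,X'Z',Y)$. Symmetry and contraction give $I(X'v,Z',Y)$. This is the claim if $v\in X$, and implies it by weak union if $v\in Z$. □

## 3 The swap operator

A *swap* interchanges a node $i$ and its immediate successor $j$ in the ordering. An arc $i\to j$ is *covered* if the parents of $j$ are exactly $i$ and the parents of $i$.

**Definition 3.1** *The swap of $i$ and $j$ is* legal *if $i\notin B_j$ or $B_j=B_i\cup\{i\}$, that is, if the arc $i\to j$ is absent from $D_\theta$ or covered in it.*

This criterion is due to Bouckaert [1]. That reversing a covered arc preserves the model is well known [2].

**Lemma 3.1** *Let $\theta'$ arise from $\theta$ by a legal swap of $i$ and $j$. Let $H$ be $D_\theta$ with the arc $i\to j$ reversed if it is present. Then $M_H=M_\theta$ and $D_{\theta'}\subseteq H$. Hence $M_\theta\subseteq M_{\theta'}$.*

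Proof: The graph $H$ is a DAG because its arcs point forward in $\theta'$. Suppose the arc is present, put $S=B_i$, and take a split $(X,Z,Y)$ in $D_\theta$. If it contains $i$ but not $j$, then the family $Si$ misses one side, say $Y$, and adding $j$ to $X$ gives a larger split. So we may assume that it contains both of $i,j$ or neither. It is then also a split in $H$, because the reversal only replaces the families $Si$ and $Sij$ by $Sij$ and $Sj$. By (S3), $M_\theta\subseteq M_H$. The arc $j\to i$ is covered in $H$, so the same argument gives $M_H\subseteq M_\theta$.

Thus $H$ is an I-map, whether or not the arc is present. Lemma 2.2 and (S1) give the rest. □

So a legal swap never creates an adjacency. Either $D_{\theta'}=H$ and the represented model is unchanged, or $D_{\theta'}\subsetneq H$. In the second case we say that the swap *removes an arc*.

**Definition 3.2** *An ordering is* optimal *if no sequence of legal swaps starting from it removes an arc.*

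## 4 The sort operator

Fix a DAG $G$. In this section, parents, children, ancestors, descendants and moral graphs are those of $G$. Call a node *late* if one of its descendants comes before it in the ordering. A *sort step* swaps the first late node $j$ with its immediate predecessor $i$. *Sorting by $G$* repeats this step as long as a late node exists.

**Lemma 4.1** *Sorting by $G$ swaps no pair twice and ends in an ordering consistent with $G$.*

Proof: In a sort step, $i$ is not an ancestor of $j$, for otherwise the earlier descendant of $j$ would make $i$ late. So the step makes no new node late. Hence $j$ moves left until it is no longer late, after which the first late node, if any, lies beyond the starting position of $j$. This is insertion sort: each node moves left in at most one run, past nodes that preceded it initially. At the end no node is late, so all arcs of $G$ point forward. □

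Now let $G$ be an I-map that represents at least the independencies of $D_\theta$:
$$M_\theta\subseteq M_G\subseteq M.\tag{1}$$
Then the boundaries can be read from $G$.

**Lemma 4.2** *Assume (1). A node $x\in U_v$ is in $B_v$ if and only if the moral graph of $An(U_vv)$ has a path from $x$ to $v$ with no inner node in $U_v$. In particular, $D_\theta=G$ if $\theta$ is consistent with $G$.*

Proof: Let $C$ be the set of $x\in U_v$ with such a path. These are the nodes at which a path from $v$ can first enter $U_v$. So for $S\subseteq U_v$, the separation $\langle v,S,U_v\setminus S\rangle$ holds in $G$ exactly when $C\subseteq S$. Taking $S=C$ and using $M_G\subseteq M$ gives $B_v\subseteq C$. Taking $S=B_v$ and using (S2) for $D_\theta$ with $M_\theta\subseteq M_G$ gives $C\subseteq B_v$. If $\theta$ is consistent with $G$, then $U_vv$ is ancestral and $C$ is the parent set of $v$. □

**Lemma 4.3** *Assume (1). Then the sort step is a legal swap.*

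Proof: Let $j$ be the first late node and $i$ its predecessor, so that $U_j=U_ii$. Put $A=An(U_j)$ and let $\Gamma$ be the moral graph of $A$.

Because $j$ is late, $j\in A$. So Lemma 4.2 reads both $B_i$ and $B_j$ from $\Gamma$.

Because $i$ is not late, it has no child in $A$: such a child would give $i$ a descendant in $U_i$. So the neighbors of $i$ in $\Gamma$ are its parents, and any two of them are joined in $\Gamma$.

Suppose $i\in B_j$, and let $\pi$ be a path in $\Gamma$ from $i$ to $j$ with no inner node in $U_j$. Let $x\in U_i$. Walks serve as well as paths in Lemma 4.2, since a walk can be shortened to a path.

- If $x\in B_j$, follow its path to $j$ and then $\pi$ back to $i$. This walk has no inner node in $U_i$, so $x\in B_i$.
- If $x\in B_i$, follow its path to $i$ and then $\pi$ to $j$. The only inner node of this walk in $U_j$ is $i$. The nodes just before and after $i$ are equal or joined, so $i$ can be skipped. Hence $x\in B_j$.

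Therefore $B_j=B_i\cup\{i\}$. □

**Lemma 4.4** *Let $\theta$ be optimal and let $G$ be an I-map with $M_\theta\subseteq M_G$. Then $M_G=M_\theta$, and $G$ has the same adjacencies as $D_\theta$.*

Proof: Sort by $G$. While (1) holds, each step is legal by Lemma 4.3. It removes no arc, since $\theta$ is optimal, so it preserves the adjacencies and the represented model. Thus (1) holds throughout. By Lemmas 4.1 and 4.2 the final DAG is $G$. □

Two known results follow at once. The first is Lemma 3.3 of [1].

**Corollary 4.1** *A swap from $\theta$ to $\theta'$ is legal if and only if $M_\theta\subseteq M_{\theta'}$.*

Proof: One direction is in Lemma 3.1. For the other, let $i,j$ be the swapped nodes and take $G=D_{\theta'}$. Then (1) holds and only $j$ can be late in $\theta$. If it is, Lemma 4.3 applies. If not, $D_\theta=G$ by Lemma 4.2, and $G$ has no arc $i\to j$. □

The second, read backwards, is Meek's conjecture with the bound of [3, Theorem 4]. Here we use the standard fact that $M_G$ obeys the five rules of section 2 for every DAG $G$ [10].

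**Corollary 4.2** *Let $G$ and $H$ be DAGs with $M_H\subseteq M_G$. Suppose $r$ arcs of $H$ have the opposite direction in $G$, and $m$ arcs of $H$ join nodes that are not adjacent in $G$. Then at most $r+2m$ deletions and reversals of covered arcs turn $H$ into $G$, through DAGs whose models contain $M_H$.*

Proof: Take $M=M_G$ and an ordering $\theta$ consistent with $H$. By Lemma 2.2, deletions turn $H$ into $D_\theta$, and (1) holds for every ordering. So sorting by $G$ uses only legal swaps and ends with the DAG $G$. By Lemma 3.1, each swap amounts to at most one covered reversal followed by deletions, and none of these shrinks the model. There are $m$ deletions in all. No pair is swapped twice, so there are $r$ reversals of surviving arcs and at most $m$ of the others. □

## 5 The peel operator

An optimal ordering can be found by exploring all orderings reachable by legal swaps. The algorithm of [1] instead works clique by clique, and we now show that a single operator suffices to do so. It adapts the sink elimination of Dor and Tarsi [4]. The claim in the proof below follows the argument for Lemma 4.2 of [5].

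A *clique* is any nonempty set of pairwise adjacent nodes. Let $P$ be an initial segment of the ordering. To *push* $t\in P$ is to swap $t$ with its successor for as long as $t$ is not last in $P$ and the swap is legal. The push *succeeds* if $t$ ends up last in $P$.

For a clique $K$ and $y\in K$, the operation $peel(K,y)$ starts with $P=U$ and works in rounds. A round pushes the nodes of $P\setminus K$ one after another. As soon as a push succeeds, that node is dropped from $P$ and a new round begins. After a round without success, $y$ is pushed and the operation stops.

A *pass* lists the cliques of the current DAG, and then applies $peel(K,y)$ for every listed $K$ and every $y\in K$.

**Lemma 5.1** *If $\theta$ is not optimal, a pass starting from $\theta$ removes an arc.*

Proof: Call two DAGs *similar* if they have the same adjacencies and the same *head-to-head triples*, that is, triples $a\to b\leftarrow c$ with $a,c$ distinct and not adjacent. A covered arc lies in no such triple, before or after its reversal. So reversing it gives a similar DAG.

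Take a sequence of legal swaps from $\theta$ in which only the last swap removes an arc, and let $\tau$ be its final ordering. By Lemma 3.1, $D_\tau\subsetneq H$ for a DAG $H$ that is similar to $D_\theta$ and has $\tau$ as a consistent ordering. Choose $y$ whose boundary $T$ in $\tau$ is a proper subset of its parent set $S$ in $H$. Let $K$ consist of $y$ and those nodes of $S$ that are adjacent in $H$ to all other nodes of $S$. This is a clique of $D_\theta$.

Suppose the pass removes no arc. Then every DAG it meets is similar to $H$. Consider the call $peel(K,y)$.

We claim that a push of the $\tau$-last node $t$ of $P$ always succeeds. Let $j\in P$ be its current successor, and suppose $t\to j$ is in the current DAG. Then $j\to t$ is in $H$. A node $x\in B_t\setminus B_j$ would give a head-to-head triple $x\to t\leftarrow j$ in $H$ only. A node $x\in B_j\setminus B_t$ other than $t$ would give a head-to-head triple $x\to j\leftarrow t$ in the current DAG only. So the swap is legal, which proves the claim.

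After the last round, the $\tau$-last node of $P$ must therefore lie in $K$. Since $K\subseteq P$ and $y$ is $\tau$-last in $K$, this node is $y$. So the final push succeeds, and afterwards $U_y=P\setminus y$ consists of nodes that precede $y$ in $\tau$.

At this moment $S\subseteq B_y$. Indeed, the nodes of $K\setminus y$ precede $y$ and are adjacent to it, and every other node of $S$ lies in a head-to-head triple with middle node $y$. On the other hand, decomposition of the boundary statement of $y$ in $\tau$ gives $I(y,T,U_y\setminus T)$. Hence $B_y\subseteq T\subsetneq S$, a contradiction. □

## 6 The algorithm

The search repeats passes until one of them leaves the number of arcs unchanged.

### Algorithm 1

**input:** a model $M$ and an ordering $\theta$.
**output:** an optimal ordering $\theta^*$.

**repeat**
&emsp;$\mathcal K :=$ the set of cliques of $D_\theta$
&emsp;**for** all $K\in\mathcal K$ and $y\in K$ **do** apply $peel(K,y)$ to $\theta$ **od**
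**until** the pass has removed no arc
$\theta^*:=\theta$

**Theorem 6.1** *For every model $M$ obeying the five rules and every initial ordering, Algorithm 1 halts, and the following hold.*

1. *Every step preserves all represented independencies.*
2. *$D_{\theta^*}$ is a minimal I-map of $M$.*
3. *Every I-map $G$ with $M_{\theta^*}\subseteq M_G$ satisfies $M_G=M_{\theta^*}$ and has exactly as many arcs as $D_{\theta^*}$.*
4. *If $M$ has a perfect map, then $D_{\theta^*}$ is one.*

Proof: All steps are legal swaps, so Lemma 3.1 gives statement 1. The number of arcs never rises and falls in every pass but the last, so the algorithm halts. Statement 2 is in Lemma 2.2. By Lemma 5.1 the last pass starts, and hence ends, in an optimal ordering. So Lemma 4.4 gives statement 3. A perfect map $G$ satisfies $M_{\theta^*}\subseteq M=M_G$, so statement 4 follows from statement 3. □

By statement 3, no operation that preserves the represented independencies can remove an arc from the output. This includes every such application of the reversal, cliquereunion and unclique operators of [1].

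Statement 2 holds for every ordering, and so also for the output of the algorithm printed in [1]. Statements 3 and 4 hold for every search that stops only at an optimal ordering. We do not claim that the particular schedule of cliques in [1] always reaches one.

As for the cost, let $c$ be the number of cliques of the initial DAG. No new clique ever appears. There are $O(n^2)$ passes, each with at most $cn$ peel operations of $O(n^3)$ swaps. A swap changes at most two boundaries, and $x\in U_v$ lies outside $B_v$ exactly when $I(v,U_v\setminus x,x)$. So the number of swaps and independency tests is at most $c$ times a polynomial in $n$. If the largest clique has size $\omega$, then $c$ is at most $2^\omega$ times the number of maximal cliques. As in [1], the exponential part of the cost is governed by the clique size.

Example: Let the DAG $G$ with arcs $a\to c$, $b\to c$ and $c\to d$ be a perfect map. The ordering $dcba$ gives the arcs $d\to c$, $c\to b$, $c\to a$ and $b\to a$. Sorting by $G$ passes through
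$$dcba,\quad cdba,\quad cbda,\quad bcda,\quad bcad,\quad bacd.$$
The first, third and fifth swaps reverse covered arcs, and the other two interchange nodes that are not adjacent. The fifth swap removes $b\to a$ and yields $G$.

## 7 Conclusion

Legal swaps suffice to turn any causal ordering into one whose DAG is a minimal I-map with a maximal set of represented independencies. The reason is that the first late node and its predecessor have their boundaries in the same moral graph, and in that graph the predecessor can be bypassed. The same observation proves Meek's conjecture.

The output need not have the fewest arcs among all I-maps, since a sparser one may represent an incomparable set of independencies. As in [1], we have assumed that the intersection rule holds and that independency statements can be tested without error.
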